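# When a Lead Hurts: Assessment Voting with a Strategic First Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Assessment Voting, a random group of citizens votes first, its tally is published, and everybody else may then vote at a cost $c$. We ask whether the members of this group want their alternative to lead. In the Poisson model of Gersbach, Mamageishvili and Tejada, we prove that each additional first-round vote strictly *lowers* an alternative's chance of winning, as long as the second round follows its totally mixed equilibrium. Consequently, if $c<0.34$ and reimbursed members either vote sincerely or abstain, a complete boycott of the first round is a strict equilibrium for every group size. Suppose instead that the first round is compulsory and the totally mixed equilibrium is played whenever it exists. Then the group size from which sincere voting is the only non-trivial equilibrium is asymptotic to $1/(8\pi^2c^4\ln(1/c))$ as $c\to0$, whereas the original analysis calls for order $c^{-2}$. Keeping the tally and the group size secret makes sincere voting weakly dominant, and a group of order $c^{-1}$ then suffices.

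## 1 Introduction

Does an alternative benefit from votes that are cast early and made public? Such votes count, but they also change who else turns out. When voting is costly, supporters of the weaker side tend to participate at a higher rate. In the benchmark model of a large electorate, this underdog effect exactly cancels the majority's advantage (see Palfrey and Rosenthal, 1983; Taylor and Yildirim, 2010).

Gersbach, Mamageishvili and Tejada (2017), henceforth GMT, analyze *Assessment Voting* (AV) as a remedy. It has three steps:

1. A randomly drawn *Assessment Group* (AG) votes, under subsidy or compulsion.
2. The tally is published, and the other citizens decide whether to vote at cost $c$.
3. The majority of all votes decides.

GMT show that a lead of about $1/(2\pi c^2)$ votes deters all second-round participation. If AG votes sincerely, a group of order $c^{-2}$ therefore selects the majority's alternative with high probability. They take sincere participation by AG as given and argue that it is consistent with equilibrium. We ask what else AG may do in equilibrium.

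The answer rests on a reversal. In the totally mixed equilibrium of the second round, the trailing alternative is the favorite, and its chance of winning rises strictly with its deficit (Theorem 1). A minority can prevail by having more at stake (Campbell, 1999), but here the two sides have equal stakes and equal costs.

The reversal is small in probability terms, yet it changes the first round. For $c<0.34$, if reimbursed members choose between a sincere vote and abstention, universal abstention is a strict equilibrium, however large AG is (Theorem 2). This needs no selection among second-round equilibria. Compulsion helps only if AG is very large. When the totally mixed equilibrium is played whenever it exists, the critical size is asymptotic to $1/(8\pi^2c^4\ln(1/c))$ (Theorem 3). For $c=0.005$ it exceeds 1.8 million, while GMT's largest recommendation is 152,788.

The closest work is Gersbach, Mamageishvili and Tejada (2021), which develops GMT into a theory of vote handicaps. It finds that large handicaps suppress turnout and that small ones give mixed predictions. Mamageishvili and Tejada (2023) obtain a coin-toss equilibrium when early turnout is released but the tally is not. Burke and Taylor (2008) and Luxen (2020) show that poll respondents may misreport in order to influence turnout. We find the same motive when the early reports are binding votes, a feature that GMT regard as a safeguard against manipulation. To our knowledge, the strict monotonicity in Theorem 1 and its consequences for the first round are new. The main tool is total positivity (Karlin, 1968).

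Section 2 sets out the model, and Section 3 analyzes the two rounds. Section 4 draws the welfare consequences. Section 5 treats unequal costs and secret tallies, and Section 6 concludes. Proofs are in Appendices A and B.

## 2 Model

### 2.1 Set-up

We use GMT's model. Each citizen independently prefers $A$ with probability $p_A\in(1/2,1)$ and $B$ with probability $p_B=1-p_A$. Preferences are private, and $p_A$ is commonly known. We write $\delta=p_A-p_B$. A citizen receives 1 if her preferred alternative wins and 0 otherwise. Voting costs $c\in(0,1/2)$.

### 2.2 The two rounds

AG has $N$ members. We consider two regimes for the first round.

- Under a *subsidy*, a member who votes is reimbursed $c$. As in GMT, she either votes for her preferred alternative or abstains, unless we say otherwise.
- Under *compulsion*, she must vote for $A$ or for $B$.

Let $D$ be the number of first-round votes for $A$ minus the number for $B$. Its realization $d$ is published. The number of second-round citizens is Poisson with mean $n_2$, independently of the first round. The electorate is large: $n_2p_B\ge 1/(2\pi c^2)$. A tie in the combined count is broken by a fair coin.

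### 2.3 Equilibrium concept

Strategies are type-symmetric within each round, and second-round strategies depend only on type and on $d$. Denote the second-round game by $\mathcal G^2(d)$. Let $x$ and $y$ be the expected numbers of second-round votes for $A$ and for $B$. The actual numbers are independent Poisson variables, also from the viewpoint of any one citizen (Myerson, 1998). Let $Z$ be $B$'s votes minus $A$'s votes in this round, and put
$$s_k(x,y)=P(Z=k),\qquad f_k(x,y)=\tfrac12(s_k+s_{k+1}).$$
Then $B$ wins with probability $\sum_{k\ge d}f_k$. A vote is thus worth $f_d$ to an $A$-supporter and $f_{d-1}$ to a $B$-supporter, and $(x,y)$ is an equilibrium exactly when
$$f_d\le c\ \text{ with equality if }x>0,\qquad f_{d-1}\le c\ \text{ with equality if }y>0.\tag{1}$$
By (A.2) below and the assumption on $n_2$, the upper bounds on turnout never bind. An equilibrium is *totally mixed* if $x,y>0$, and it is the *no-show* equilibrium if $x=y=0$.

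A *continuation* selects an equilibrium of $\mathcal G^2(d)$ for every $d$. Let $G(d)$ be the resulting probability that $A$ wins. The continuation is *neutral* if $G(-d)=1-G(d)$ for all $d$. An equilibrium of AV consists of a continuation and first-round strategies that are mutual best replies given $G$.

Under compulsion, a profile is *trivial* if all members vote for the same alternative regardless of type. In a large group such profiles are equilibria merely because no vote matters.

## 3 Analysis of Assessment Voting

### 3.1 Second voting round

For $d\ge0$, let
$$c_d=\max_{y\ge0}f_d(0,y),\qquad K=\max\{d:c_d>c\}.$$
We show in Appendix A that $c_d$ is strictly decreasing, with $c_0=1/2$ and $c_1\approx0.293$, and that
$$\frac1{2\pi c^2}-3<K<\frac1{2\pi c^2}.\tag{2}$$
The following preparatory result lists all equilibria. GMT already treat $d=0$, large leads, and the existence of one-sided equilibria. Negative leads are symmetric to positive ones.

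**Proposition 1.** *Let $d\ge0$.*

*(i) $\mathcal G^2(d)$ has a totally mixed equilibrium if and only if $d\le K$, and then it has exactly one.*

*(ii) No-show is an equilibrium if and only if $d\ge2$.*

*(iii) All other equilibria have the form $(0,y)$. There are two if $d=K+1\ge2$. There is one if $2\le d\le K$, if $d=1$ and $K=0$, or if $d=K+2$ and $c=c_{K+1}$. Otherwise there is none.*

In particular, the equilibrium is unique for $|d|\le1$, and no-show is the only equilibrium for $|d|\ge K+3$.

For $|d|\le K$, let $G^*(d)$ be the probability that $A$ wins in the totally mixed equilibrium. Uniqueness and symmetry give $G^*(-d)=1-G^*(d)$, so $G^*(0)=1/2$.

**Theorem 1.** *(i) $G^*$ is strictly decreasing on $\{-K,\dots,K\}$.*

*(ii) For $1\le d\le K$,*
$$d\,c^3<\tfrac12-G^*(d)<\tfrac c2 .$$

The intuition is as follows. Both types are indifferent only if $s_{d-1}=s_{d+1}$, so the *mode* of $B$'s second-round margin equals its deficit. To achieve this, $B$'s supporters must cast more votes than $A$'s on average, which skews the margin in $B$'s favor. More probability then lies above the mode than below it, and a larger deficit requires more skewness.

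### 3.2 First voting round

We begin with subsidies. Let $\bar y\approx1.146$ be the positive root of $e^y=2+y$, and let $\bar c=\frac12e^{-\bar y}(1+\bar y)\approx0.341$.

**Theorem 2.** *Let $c<\bar c$, and let the first round be subsidized.*

*(i) For every $N$, every $p_A$ and every continuation, it is an equilibrium for all members of AG to abstain. Each member strictly prefers to do so, and each alternative wins with probability $1/2$.*

*(ii) Suppose members may also vote against their preference, and fix a neutral continuation. For all sufficiently large $N$, there is an equilibrium in which all votes cast are sincere and each alternative wins with probability $1/2$. Its expected first-round turnout is bounded by a constant that depends only on $c$.*

Removing the cost of voting therefore does not ensure that AG votes. A bonus above $c$ could overcome the boycott, since the loss from a lone vote is small. We next show that full participation does not settle the matter either.

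Let $c\le1/100$. The *mixed continuation* selects the totally mixed equilibrium for $|d|\le K$ and no-show otherwise. Define
$$\underline N=\frac{K^2}{2\left(\ln\frac1c+\ln\ln\frac1c+4\right)},\qquad \overline N=K+\frac{(K+1)^2}{2\ln\frac1{2c}}.$$

**Theorem 3.** *Let $c\le1/100$, let the first round be compulsory, and fix the mixed continuation.*

*(i) If $N\le\underline N$, there is a non-trivial insincere equilibrium in which $A$ wins with probability less than $(1+c)/2$. If sincere voting would let $A$ win with probability at least $1/2$, there is one in which $A$ wins with probability less than $1/2$.*

*(ii) If $N>\overline N$, sincere voting is the only non-trivial equilibrium.*

*Both $\underline N$ and $\overline N$ are asymptotic to $1/(8\pi^2c^4\ln(1/c))$ as $c\to0$.*

The thresholds do not depend on $p_A$, so even an overwhelming majority is exposed. Table 1 evaluates them using (2), rounding $\underline N$ down and $\overline N$ up.

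| $c$ | Largest size tabulated by GMT | Part (i) applies up to | Part (ii) applies from |
|---|---|---|---|
| 0.01 | 45,769 | 124,000 | 326,000 |
| 0.005 | 152,788 | 1,840,000 | 4,410,000 |

*Table 1: Sizes of the Assessment Group.*

At every size that GMT tabulate for these two costs, compulsory AV thus has a non-trivial equilibrium in which the minority wins more often than the majority.

If the procedure must work under every continuation, the required order is exactly $c^{-4}$.

**Proposition 2.** *Let $c\le1/100$, and let the first round be compulsory. If $N\ge4(K+3)^2$, sincere voting is the only non-trivial equilibrium under every continuation. If $N\le K^2/300$, some continuation supports a non-trivial insincere equilibrium in which $A$ wins with probability less than $0.51$.*

## 4 Welfare Analysis

Fix $N$ and $c$, and let $n_2\to\infty$. The expected number of ballots stays bounded, and the share of $A$-supporters tends to $p_A$. Average welfare therefore tends to $p_B+\delta\,P(A\text{ wins})$. GMT's benchmarks tend to $1/2$ for voluntary one-round voting and to $p_A-c$ for compulsory one-round voting. This yields the following.

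**Corollary 1.** *As $n_2\to\infty$, the equilibria of Theorem 2 give the same average welfare as voluntary one-round voting. The equilibrium in the second sentence of Theorem 3(i) gives strictly less. If $c<\delta/2$, all of them are worse than compulsory one-round voting.*

GMT's welfare ranking thus depends on AG coordinating on sincere participation.

## 5 Extensions

First, the reversal does not depend on equal costs.

**Proposition 3.** *Let the two types have arbitrary positive costs $c_A$ and $c_B$. For any integer $d$, alternative $A$ wins with strictly lower probability in any totally mixed equilibrium of $\mathcal G^2(d+1)$ than in any totally mixed equilibrium of $\mathcal G^2(d)$.*

Second, the harmful incentive disappears if the tally is sealed. The members of AG then resemble the partisan voters of Gersbach, Schichl and Tejada (2025). Hiding the size of AG as well makes the lead so uncertain that a small group deters participation. This uses the classical observation that aggregate uncertainty lowers pivot probabilities from order $N^{-1/2}$ to order $N^{-1}$ (Good and Mayer, 1975; Chamberlain and Rothschild, 1981).

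**Proposition 4.** *Let $\varepsilon\in(0,1)$.*

*(i) There is a distribution of $N$ with*
$$E[N]\le\frac1{2c\delta}+\frac{2\ln(1/\varepsilon)}{\delta^2}+2$$
*for which the following holds when neither $N$ nor the tally is disclosed. Sincere voting is weakly dominant in the first round. Given sincere voting, abstention is strictly optimal in the second round whatever the other second-round citizens do, and $A$ wins with probability at least $1-\varepsilon$.*

*(ii) Let AG vote sincerely, and let $N$ be any, possibly randomized, stopping time of the sequence of ballots. Let any public message about the first round be issued from a countable set. Suppose that, with probability at least $1-\varepsilon$, both $D>0$ and the message makes no-show a strict equilibrium and the only equilibrium. Then*
$$E[N]\ge\frac{(1-\varepsilon)^2}{2c\delta}-\frac{p_A}{\delta^2}.$$

As $c\to0$, the scheme in (i) is therefore optimal in this class up to the factor $(1-\varepsilon)^2$. For $c=0.005$, $\delta=0.05$ and $\varepsilon=0.1$, it needs at most 3,845 members on average, against GMT's 146,049.

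## 6 Conclusion

In the totally mixed equilibrium, turnout more than offsets a published lead. Members of the Assessment Group may therefore withhold or misdirect their votes, at group sizes far above those needed to deter the second round. Secrecy removes this incentive and also reduces the size of the group.

Our negative results establish the existence of bad equilibria, and do not say which equilibrium will be played. They also assume purely instrumental voters and a known distribution of preferences. Whether the reversal survives uncertainty about $p_A$ remains open.

## Appendix A

This appendix collects some tools and then proves Propositions 1 and 2 and Theorems 1–3. We use Hoeffding's (1963) inequality in the following form: a sum of $N$ independent $\pm1$ variables deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/(2N)}$.

### Preliminaries

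The generating function of $Z$ is $\exp(y(t-1)+x(t^{-1}-1))$. Differentiating it gives
$$\partial_xs_k=s_{k+1}-s_k,\qquad \partial_ys_k=s_{k-1}-s_k,\qquad ks_k=ys_{k-1}-xs_{k+1}.\tag{A.1}$$
The first two identities also hold for $f$.

The sequence $f$ is the distribution of $Z-\beta$, where $\beta$ is an independent fair $\{0,1\}$ coin. With $T=x+y>0$, Fourier inversion and the substitution $u=2\sin(\theta/2)$ give
$$f_k\le\frac1{2\pi}\int_{-\pi}^{\pi}\cos\tfrac\theta2\;e^{-2T\sin^2(\theta/2)}\,d\theta<\frac1{\sqrt{2\pi T}}.\tag{A.2}$$

All minors of the matrix $(f_{j-i})_{j,i\in\mathbb Z}$ are non-negative. Indeed, this holds for any distribution on two adjacent integers, whose matrix is bidiagonal. The property is preserved under convolution, by the Cauchy–Binet formula, and under limits. It therefore passes to Poisson distributions, to their reflections, and to $s$ and $f$.

Moreover, $s$ and $f$ are strictly log-concave on their supports. Each of their Poisson or coin factors has this property, so the Cauchy–Binet expansions of $s_k^2-s_{k-1}s_{k+1}$ and $f_k^2-f_{k-1}f_{k+1}$ contain a positive term. Hence, wherever $f_k,f_{k-1}>0$,
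$$\partial_y\ln\frac{f_k}{f_{k-1}}=\frac{f_{k-1}}{f_k}-\frac{f_{k-2}}{f_{k-1}}>0,\qquad \partial_x\ln\frac{f_k}{f_{k-1}}=\frac{f_{k+1}}{f_k}-\frac{f_k}{f_{k-1}}<0.\tag{A.3}$$

Below, $\det(a_j,b_j,e_j)$ denotes the $3\times3$ determinant with these rows for $j=-1,0,1$.

**Lemma 1.** *Let $g$ be a translate of the sequence $f(x,y)$, where $x,y>0$, and let $\ell(i)=\det(g_j,g_{j-1},g_{j-i})$.*

*(a) The sequence $\ell$ is non-negative and not identically zero. Moreover, $\ell(0)=\ell(1)=0$ and $\sum_i\ell(i)=\det(g_j,g_{j-1},1)$.*

*(b) There are real numbers $u,v$ such that $ug_{k-1}+vg_k\le1$ for all $k$, with equality at $k=0$.*

*Proof.* (a) For $i\in\{0,1\}$, two columns coincide. For $i\ge2$, $\ell(i)$ is a minor of $(g_{j-i})$. For $i\le-1$, it becomes one after a cyclic permutation of the columns, which preserves the sign. The formula for the sum follows by linearity in the last column.

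Expanding along that column expresses $\ell(i)$ as a linear combination of $g_{-1-i}$, $g_{-i}$ and $g_{1-i}$. The last coefficient is $g_{-1}^2-g_0g_{-2}>0$. The characteristic function of $g$ has no zero in $(-\pi,\pi)$, so no non-trivial finite combination of translates of $g$ vanishes identically.

(b) Put $t_k=g_{k-1}/g_k$ and $h_k=1/g_k$. By strict log-concavity, $t_k$ is strictly increasing. Apply (a) to every translate of $g$, and divide each row of $\det(g_j,g_{j-1},1)$ by its first entry. This shows that the determinant with rows $(1,t_k,h_k)$ is positive for any three consecutive values of $k$. The broken line through the points $(t_k,h_k)$ is therefore convex. A supporting line at $(t_0,h_0)$ gives $ut_k+v\le h_k$, with equality at $k=0$. Multiply by $g_k$. ∎

### Proof of Proposition 1 and of (2)

Let $d\ge1$ and $x\ge0$. The function $y\mapsto f_d(x,y)$ vanishes at $0$ and at infinity, and its derivative is $f_{d-1}-f_d$. By (A.3), it rises strictly up to a unique point $Y(x)>0$, at which $f_d=f_{d-1}$, and falls strictly afterwards. By the implicit function theorem, $Y$ is smooth on $[0,\infty)$. Solving $s_{d+1}=s_{d-1}$ at $x=0$ gives
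$$Y(0)=y_d:=\sqrt{d(d+1)}.$$
For $d=0$, the identity $s_1/s_{-1}=y/x$ shows that $f_0=f_{-1}$ exactly on the line $Y(x)=x$. Also, $f_0(0,y)=\frac12e^{-y}(1+y)$ falls strictly from $c_0=1/2$.

It follows that $c_d=f_{d-1}(0,y_d)<c_{d-1}$ for $d\ge1$. By (A.2), $c_d<(2\pi d)^{-1/2}$. With $n=d+1$, Stirling's inequality gives
$$c_d\ge f_d(0,n)=\frac{e^{-n}n^n}{n!}\ge\frac{e^{-1/(12n)}}{\sqrt{2\pi n}}>\frac1{\sqrt{2\pi(d+2)}}.$$
Together with $c_{K+1}\le c<c_K$, these bounds prove (2).

(i) Put $\mu(x)=f_d(x,Y(x))$. The totally mixed equilibria correspond to the solutions $x>0$ of $\mu(x)=c$. On the curve $y=Y(x)$ we have $\partial_yf_d=0$, so $\mu'=f_{d+1}-f_d$. This is negative by strict log-concavity. Since $\mu(0)=c_d$ and $\mu(x)\to0$ by (A.2), there is one solution if $c<c_d$ and none otherwise.

(ii) At $(0,0)$, a $B$-vote is worth $1/2$ if $d\in\{0,1\}$. For $d\ge2$, every vote is worthless.

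(iii) For $d=0$ and $y>0$ we have $f_0(0,y)>f_{-1}(0,y)$. This excludes $(0,y)$ and, by symmetry, $(x,0)$. For $d\ge1$ we have $f_d(x,0)=0$, which excludes $(x,0)$ with $x>0$.

By (1), a pair $(0,y)$ with $y>0$ is an equilibrium exactly when $f_{d-1}(0,y)=c$ and $y\le y_d$. If $d=1$, the function $f_{d-1}(0,\cdot)$ falls from $1/2$ to $c_1$ on $[0,y_d]$. If $d\ge2$, it rises from $0$ to $c_{d-1}$ and then falls to $c_d$. Counting solutions gives the claim. ∎

### Proof of Theorem 1(i)

Let $(x,y)$ and $(\tilde x,\tilde y)$ be totally mixed equilibria for the leads $d$ and $d+1$. A tilde marks quantities that belong to the second. Put
$$V=Z-\beta-d,\qquad \tilde V=\tilde Z-\beta-d-1.$$
Then $B$ wins with probabilities $P(V\ge0)$ and $P(\tilde V\ge0)$. The indifference conditions give $f_d=\tilde f_{d+1}$ and $f_{d-1}=\tilde f_d$, that is,
$$P(V=0)=P(\tilde V=0),\qquad P(V=-1)=P(\tilde V=-1).\tag{A.4}$$

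*Step 1: $\tilde x<x$ and $\tilde y>y$.* If $\tilde x\ge x$ and $\tilde y\le y$, strict log-concavity and (A.3) give
$$\tilde f_{d+1}/\tilde f_d<\tilde f_d/\tilde f_{d-1}\le f_d/f_{d-1},$$
which contradicts (A.4). In particular, the two equilibria are distinct.

If $\tilde x\ge x$ and $\tilde y\ge y$, then $\tilde V$ is distributed as $V+Q$, where $Q$ is independent of $V$ and has infinite support. Apply Lemma 1(b) to the distribution $g$ of $V$. We obtain
$$uP(\tilde V=-1)+vP(\tilde V=0)=\sum_qP(Q=q)\,(ug_{-q-1}+vg_{-q})<1,$$
because the bracket is at most 1 and tends to 0 as $|q|\to\infty$. But (A.4) says that the left side equals 1. Exchanging the roles of $V$ and $\tilde V$ excludes the case $\tilde x\le x$, $\tilde y\le y$. Only the claimed case remains.

*Step 2: comparison of the tails.* Let $U$ have distribution $g_j=f_{d+j}(\tilde x,y)$. Let $Q_1$ and $Q_2$ be Poisson with means $\tilde y-y>0$ and $x-\tilde x>0$, independent of $U$. Then $\tilde V$ is distributed as $U+Q_1-1$, and $V$ as $U-Q_2$. Hence
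$$H_j:=P(\tilde V\ge j)-P(V\ge j)=\sum_i\gamma_i\,g_{j-i},\qquad \gamma_i:=P(Q_1-1\ge i)-P(-Q_2\ge i).$$
For $i\ge1$ we have $\gamma_i=P(Q_1>i)>0$. For $i\le-1$ we have $\gamma_i=P(Q_2>-i)>0$.

By (A.4), $H_{-1}=H_0=H_1$. With $\ell$ as in Lemma 1, it follows that
$$\sum_i\gamma_i\,\ell(i)=\det(g_j,g_{j-1},H_j)=H_0\sum_i\ell(i).$$
So $H_0$ is a weighted average of the $\gamma_i$ that puts no weight on $\gamma_0$. Hence $H_0>0$, which means that $B$ wins more often when $A$'s lead is larger. ∎

### Proof of Theorem 1(ii)

Fix $d\ge1$. We follow the curve $y=Y(x)$ for $x>0$, and primes denote derivatives along it. Step 2 is a barrier argument of the kind used for ratios of Bessel functions by Segura (2021).

*Step 1: identities.* On the curve, $s_{d-1}=s_{d+1}=:\sigma$. Put
$$\rho=s_d/\sigma>1,\qquad m=y-x,\qquad T=x+y,\qquad w=d(\rho^2-1),$$
and
$$J=wT-m=2xw-m(1-w).$$
The recurrence in (A.1), for $k=d$, $d+1$ and $d-1$, gives
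$$m=d\rho,\qquad x(s_d-s_{d+2})=\sigma(1-w),\qquad y(s_d-s_{d-2})=\sigma(1+w).\tag{A.5}$$
Since $s_d>s_{d+2}$, we have $0<w<1$. Therefore $d<m<\sqrt{d(d+1)}<d+\frac12$.

Differentiating $s_{d-1}=s_{d+1}$ gives $Y'=(s_d-s_{d+2})/(s_d-s_{d-2})$. With $\mu=f_d$ as before, (A.5) yields
$$m'=-\frac{J}{(1+w)x},\qquad \mu=\frac{\sigma(1+\rho)}2,\qquad \mu'=-\frac{\sigma(1-w)}{2x}.$$
Let $W=\sum_{k\ge d}f_k$ be the probability that $B$ wins. By (A.1), $W'=f_{d-1}Y'-f_d=\mu m'$, so
$$\frac{W'}{\mu'}=\frac{(1+\rho)J}{1-w^2}.\tag{A.6}$$

*Step 2: $F:=J-\frac12w(1-w)$ is positive.* As $x\to0$, the variable $Z$ becomes Poisson with mean $y_d$. Then $w\to1$, $\rho\to\rho_0:=\sqrt{1+1/d}$, and $s_{d+2}/\sigma\to d\rho_0/(d+2)$. By (A.5),
$$\frac J{1-w}=\frac{2w\sigma}{s_d-s_{d+2}}-m\;\longrightarrow\;\frac{d+2}{\rho_0}-d\rho_0=\frac1{\rho_0}>\frac12 .$$
Thus $F>0$ for small $x$.

From $w'=2\rho m'$ and $T'=2+m'$ we obtain
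$$F'=2w+m'\Gamma,\qquad \Gamma:=2\rho T-(1-w)-\rho(1-2w).$$
At a zero of $F$ we have $4xw=(1-w)(2m+w)$ and $2wT=2m+w(1-w)$. At such a point,
$$m'=-\frac{2w^2}{(1+w)(2m+w)},\qquad w\Gamma=\rho(2m+w^2)-w(1-w)<\rho(2m+w).$$
Since $\rho<\rho^2\le1+w$, this gives $F'>2w-2w\rho/(1+w)>0$. At a first zero, however, we would have $F'\le0$. So $F$ has no zero.

*Step 3: integration.* Step 2 gives $J>0$, hence $m'<0$ and $w>m/T>d/T$. By (A.6), Step 2 and (A.2),
$$\frac{W'}{\mu'}>\frac{(1+\rho)w}{2(1+w)}>\frac w2>\frac d{2T}>\pi d\mu^2 .$$
As $x\to\infty$, the mean of $Z$ stays within $1/2$ of $d$ while its variance diverges. So $W\to1/2$ by the central limit theorem. Let $x_0$ solve $\mu(x_0)=c$. Integrating over $[x_0,\infty)$ gives
$$W(x_0)-\tfrac12>\int_0^c\pi d\mu^2\,d\mu=\tfrac\pi3dc^3>dc^3$$
and
$$W(x_0)-\tfrac12=\int_{x_0}^\infty\mu\,(-m')\,dx\le c\,(m(x_0)-d)<\tfrac c2 .$$
Since $G^*(d)=1-W(x_0)$, the proof is complete. ∎

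### Proof of Theorem 2

(i) By Proposition 1, every continuation has the same values $G(0)=1/2$, $G(1)$ and $G(-1)=1-G(1)$. If all other members abstain, a member of either type obtains $1/2$ by abstaining and $G(1)$ by voting. It remains to show that $G(1)<1/2$.

For $c<c_1$, this is Theorem 1. For $c_1\le c<\bar c$, the equilibrium of $\mathcal G^2(1)$ is $(0,y)$ with $e^{-y}(1+y)=2c$, so $y>\bar y$. Then $G(1)=e^{-y}(1+y/2)<1/2$.

(ii) For $a\le p_B$, let $A$-supporters vote sincerely with probability $a/p_A$ and $B$-supporters with probability $a/p_B$, abstaining otherwise. The margin $D'$ produced by $N-1$ members is then symmetric. By neutrality, $E\,G(D')=1/2$ and $E\,G(D'\pm1)=1/2\pm\Delta(a)$, where
$$\Delta(a)=\sum_{d\ge1}\left(G(d)-\tfrac12\right)\big(P(D'=d-1)-P(D'=d+1)\big).$$
At a zero of $\Delta$, every member is indifferent among all three actions, and each alternative wins with probability $1/2$. By (i), $\Delta(0)=G(1)-1/2<0$.

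Take $a=\lambda/N$ and let $N\to\infty$. The distribution of $D'$ converges in total variation to $s(\lambda,\lambda)$, which decreases on the non-negative integers. Since $G\ge0$ everywhere and $G(d)=1$ for $d\ge K+3$, telescoping gives
$$\lim_{N\to\infty}\Delta(\lambda/N)\ge s_{K+2}+s_{K+3}-\tfrac12(s_0+s_1).$$
By the local central limit theorem, $s_j/s_0\to1$ for each fixed $j$ as $\lambda\to\infty$. So the right side is positive for some $\lambda$ that depends only on $c$. For large $N$, the continuous function $\Delta$ thus has a zero in $(0,\lambda/N)$, and expected turnout there is below $2\lambda$. ∎

### Proof of Theorem 3

Let $r$ be the unconditional probability that a member votes for $A$, and let $\Psi(r)=E_r\,G(D)$. With $D'$ the margin of $N-1$ members,
$$\Psi'(r)/N=E_r[G(D'+1)-G(D'-1)].$$
For either type, this is the gain from voting sincerely rather than insincerely. Three facts follow, for any continuation.

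- If $\Psi'(r)=0$ and $0<r<1$, it is a non-trivial insincere equilibrium for both types to vote for $A$ with probability $r$.
- If $\Psi'(p_B)\le0$, it is an equilibrium for everybody to vote against her preference.
- If $\Psi'>0$ on $(0,1)$, sincere voting is the only non-trivial equilibrium.

The mixed continuation is neutral, so it satisfies $\Psi(1-r)=1-\Psi(r)$.

(i) Differentiating the binomial probabilities gives $\Psi'(1/2)=2E[D(G(D)-1/2)]$, where the expectation is taken at $r=1/2$. By Theorem 1(ii) and $E[D^2]=N$,
$$\tfrac12\Psi'(\tfrac12)\le-c^3N+\left(c^3+\frac1{2K}\right)E[D^2;\,|D|>K].$$
Put $L=K^2/(2N)$. By Hoeffding's inequality,
$$E[D^2;\,|D|>K]\le2K^2e^{-L}+\int_K^\infty4te^{-t^2/(2N)}\,dt=4N(L+1)e^{-L}.$$
For $c\le1/100$, (2) gives $4(c^3+1/(2K))<13c^2$. Write $\lambda=\ln(1/c)>4.6$. The hypothesis $N\le\underline N$ says that $L\ge\lambda+\ln\lambda+4$, so
$$(L+1)e^{-L}\le c\,e^{-4}\,\frac{\lambda+\ln\lambda+5}{\lambda}<\frac c{20}.$$
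Hence $\Psi'(1/2)<0$.

Let $r^*$ minimize $\Psi$ on $[1/2,p_A]$. Then $r^*>1/2$ and $\Psi(r^*)<1/2$. If $r^*<p_A$, which must be the case when $\Psi(p_A)\ge1/2$, then $\Psi'(r^*)=0$ and we are done.

If $r^*=p_A$, then $\Psi'(p_B)=\Psi'(p_A)\le0$, so voting against one's preference is an equilibrium. At $r=p_A$ we have $P(D=d)\ge P(D=-d)$ for $d>0$. Thus Theorem 1(ii) gives
$$\Psi(p_A)-\tfrac12=\sum_{d>0}\left(G(d)-\tfrac12\right)\big(P(D=d)-P(D=-d)\big)>-\tfrac c2 .$$
In this equilibrium, $A$ wins with probability $\Psi(p_B)=1-\Psi(p_A)<(1+c)/2$.

(ii) We first derive a bound for general continuations. Suppose that $G(d)=1$ for $d>M$, that $G(d)=0$ for $d<-M$, and that $|G(d)-1/2|\le\eta$ in between. Put $n=N-1$, assume $n>M$, and let $k\in\{M,M+1\}$ have the parity of $n$. On integers of this parity, let $b(j)=P(D'=j)$ and $b^*=\max_{|j|\le k}b(j)$. Summing over $d$ of the parity of $N$,
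$$\frac{\Psi'(r)}N=\frac{b(k)+b(-k)}2+\sum_{|d|<k}\left(G(d)-\tfrac12\right)\big(b(d-1)-b(d+1)\big).$$
Since $b$ is unimodal, its total variation on $[-k,k]$ is $2b^*-b(k)-b(-k)$. Therefore
$$\Psi'(r)/N\ge\left(\tfrac12+\eta\right)\big(b(k)+b(-k)\big)-2\eta b^*.\tag{A.7}$$

For the mixed continuation, Theorem 1(ii) allows us to take $M=K$ and $\eta=c/2$. By symmetry, we may assume $1/2\le r<1$. It then suffices to show that $b(k)>2cb^*$. For $0\le j\le k-2$,
$$\ln\frac{b(j)}{b(j+2)}\le\ln\frac{n+j+2}{n-j}\le\frac{2j+2}{N-K}=\frac{(j+2)^2-j^2}{2(N-K)}.$$
The maximum $b^*$ is attained at some $j\ge0$. Summing from there gives
$$\ln\frac{b^*}{b(k)}\le\frac{(K+1)^2}{2(N-K)}<\ln\frac1{2c},$$
where the last step uses $N>\overline N$. Hence $\Psi'>0$ on $(0,1)$.

The asymptotic statement follows from (2). ∎

### Proof of Proposition 2

Let $N\ge4(K+3)^2$ and $0<r<1$. By Proposition 1, (A.7) applies to every continuation with $M=K+2$ and $\eta=1/2$. It gives
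$$\Psi'(r)/N\ge b(k)+b(-k)-b^*.$$
This is positive if $b^*$ is attained at $k$ or $-k$. Otherwise $b^*=b(j)$ for some $|j|\le k-2$. For $|i|\le k-2$,
$$\ln\frac{b(i-2)\,b(i+2)}{b(i)^2}=-\ln\left(1+\frac2{n-i}\right)-\ln\left(1+\frac2{n+i}\right)\ge-\frac4{n-k}.$$
So the $t$-th step away from the maximizer $j$, in either direction, lowers $\ln b$ by at most $4t/(n-k)$. Each endpoint is at most $k-1$ steps away, and $n-k\ge3k^2$. Thus
$$\ln\frac{b^*}{b(\pm k)}\le\frac{2k^2}{n-k}\le\frac23<\ln2 .$$
Again $\Psi'(r)>0$, which proves the first claim.

For the second claim, Theorem 3(i) covers $N\le K$, because $K\le\underline N$. Let $K<N\le K^2/300$. Modify the mixed continuation by selecting no-show for $2\le|d|\le K/2$. Choose $r_1<r_2<1$ such that $E[D]$ equals $K/4$ and $3K/4$, respectively.

By Hoeffding's inequality, $D$ lies within $K/5$ of its mean except with probability at most $2e^{-6}<0.01$. Hence $\Psi(r_1)>0.99$ and, by Theorem 1, $\Psi(r_2)<0.51$. Also $\Psi(1)=G(N)=1$. The minimum of $\Psi$ on $[r_1,1]$ is therefore interior and below $0.51$, and it gives the required equilibrium. ∎

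## Appendix B

### Unequal costs

*Proof of Proposition 3.* Use the notation of the proof of Theorem 1(i). The indifference conditions now read $f_d=\tilde f_{d+1}=c_A$ and $f_{d-1}=\tilde f_d=c_B$, so (A.4) still holds. That proof uses only (A.4) and the positivity of $x,y,\tilde x,\tilde y$. ∎

### A secret first round

*Proof of Proposition 4.* Under sincere voting, the running margin is a simple random walk with drift $\delta$.

(i) Put $n_0=\lceil2\ln(1/\varepsilon)/\delta^2\rceil$ and $R=\lfloor1/(c\delta)\rfloor+1$. Draw $N$ uniformly from $\{n_0+1,\dots,n_0+R\}$. Its mean satisfies the stated bound. Nobody can react to a first-round ballot, so sincere voting is weakly dominant.

The walk returns to its current position with probability $1-\delta$, so the expected number of visits to any point is at most $1/\delta$. Hence
$$P(D=j)\le\frac1{\delta R}<c\qquad\text{for every }j.$$
Second-round votes are independent of $D$. The value of a second-round vote is therefore an average of these probabilities, and is less than $c$. Finally, $P(D\le0)\le e^{-n_0\delta^2/2}\le\varepsilon$ by Hoeffding's inequality.

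(ii) Call a message *deterring* if it makes no-show a strict equilibrium and the only equilibrium. Conditional on such a message, put
$$\pi_A(y)=E\,f_D(0,y),\qquad \pi_B(y)=E\,f_{D-1}(0,y).$$
Both are below $c$ at $y=0$, and $\pi_A'=\pi_B-\pi_A$ by (A.1). Suppose that $\pi_B$ reaches $c$ for the first time at $y_0>0$. Then
$$\pi_A(y_0)=e^{-y_0}\pi_A(0)+\int_0^{y_0}e^{t-y_0}\pi_B(t)\,dt<c.$$
So $(0,y_0)$, which is feasible by (A.2), would be a second equilibrium. Hence $\pi_B<c$ everywhere.

Now $\pi_B(y)$ is the derivative in $y$ of $B$'s conditional winning probability at $(0,y)$. That probability is therefore at most $P(D\le0\mid\text{message})+cy$. Let $Q_y$ be an independent Poisson variable with mean $y$. Averaging over all messages and using the hypothesis gives $P(Q_y>D)\le\varepsilon+cy$. Since $\int_0^\infty P(Q_y=j)\,dy=1$ for every $j\ge0$,
$$E[(D+1)^+]=\int_0^\infty P(Q_y\le D)\,dy\ge\int_0^\infty(1-\varepsilon-cy)^+\,dy=\frac{(1-\varepsilon)^2}{2c}.$$

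We may assume $E[N]<\infty$. Then $E[D]=\delta E[N]$ by Wald's identity. The walk ever reaches $-j$ with probability $(p_B/p_A)^j$, so the negative part of $D$ has mean at most $\sum_{j\ge1}(p_B/p_A)^j=p_B/\delta$. Hence
$$E[(D+1)^+]\le\delta E[N]+1+\frac{p_B}\delta=\delta E[N]+\frac{p_A}\delta .$$
Combining the last two displays proves the claim. ∎
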